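\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\scC}{\mathscr{C}}
\newcommand{\scP}{\mathscr{P}}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{Exact constants in the sample complexity of Quantum Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a concept class of VC dimension $d$ requires $\Omega(d/\epsilon)$ quantum samples in the PAC model and $\Omega(d/\epsilon^2)$ in the agnostic model~\cite{AW18,BNS}. We determine the best possible constants in these two bounds, for large $d$ and small $\epsilon$. They are $0.0517\ldots$ and $0.0182\ldots$, respectively. Below these thresholds, every learner for every class has worst-case success probability exponentially small in $d$. Above them, the class of all functions on $d$ points can be learnt under every distribution with exponentially small failure probability. Both constants are smaller than their classical counterparts.

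We then consider the Quantum Coupon Collector problem for $k$-element subsets of $[n]$, whose sample complexity was known to leading order~\cite{BNS,NS24}. We determine it up to an additive $o(k)$, for all $n$, and for both constant and vanishing error probability. The optimal success probability converges to an explicit one-parameter deformation of the Gumbel law.
\end{abstract}

\section{Introduction}

A learner is shown labelled members of a population, and has to label new members correctly most of the time. How many examples does this take, and how many are saved if the examples arrive in superposition? The standard settings for these questions are the PAC model of Valiant~\cite{Val84}, its quantum version due to Bshouty and Jackson~\cite{BJ98}, and their agnostic variants, in which labels may be noisy. The answer depends on the VC dimension $d$ of the concept class, the accuracy $\epsilon$, and the failure probability $\delta$.

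Arunachalam and de Wolf~\cite{AW18} proved that every class needs $\Omega(d/\epsilon)$ quantum samples in the PAC model and $\Omega(d/\epsilon^2)$ in the agnostic model. For constant $\delta$, classical learners match these bounds up to constant factors. Bab Hadiashar, Nayak, and Sinha~\cite{BNS} gave information-theoretic proofs of the same bounds, for $\delta<1/8$. Isogai, Yoshida, and Murao~\cite{IYM26} recently extended them to learners with forward access to a state-preparation unitary. In all these results the constant is left undetermined. In this regime, however, the constant is the only place where quantum samples can help.

In this paper, we find the constants. Define
\begin{equation}\label{eq-constants}
c_1=\max_{0<p<1/2}\frac p2\ln\frac1{4p(1-p)}=0.05170\ldots,\qquad
c_2=\max_{0<p<1/2}p^2\ln\frac1{4p(1-p)}=0.01824\ldots .
\end{equation}
We show that, as $d\to\infty$, every class of VC dimension $d$ needs
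\begin{equation}\label{eq-main}
(c_1-o(1))\,\frac d\epsilon
\qquad\text{and}\qquad
(1-10\epsilon^2)(c_2-o(1))\,\frac d{\epsilon^2}
\end{equation}
quantum samples in the PAC and agnostic models, for $\epsilon\le0.119$ and $\epsilon\le0.227$, respectively (Theorems~\ref{thm-pac} and~\ref{thm-agn}). This holds even if the learner need only succeed with probability $\e^{-o(d)}$. Neither constant can be increased. For the class of all functions on $d$ points, we construct learners that use $(c_1+o(1))d/\epsilon$ and $(c_2+o(1))d/\epsilon^2$ samples and work for every distribution (Theorem~\ref{thm-learner}). Thus we obtain the best lower bound in terms of VC dimension alone, in the agnostic case as $\epsilon\to0$. Particular classes may need more samples.

The corresponding classical constants, for expected error, are $1/(2\e)=0.1839\ldots$ (see Ref.~\cite[Chapter~14]{DGL96}) and $(0.16997\ldots)^2=0.0288\ldots$, the latter due to Kontorovich and Pinelis~\cite{KP19}. So quantum samples save factors of about $3.56$ and $1.58$.

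The lower bounds use the usual hard instances~\cite{AW18,BNS}. We replace the fixed number of samples by a coherent state, a device familiar from quantum optics and communication (see, e.g., Ref.~\cite{AL14}). The instance then splits into $d$ independent problems of distinguishing two pure states. The matching learners face two difficulties. First, the optimal measurement at a point depends on the unknown probabilities of its labels. We construct one measurement that is exactly optimal for the least favourable probabilities, and has no larger weighted error for any others. Second, copies of a sample only simulate a coherent state with an unknown global phase. We estimate this phase from a small share of the samples, and show that the estimate is poor only when little error is at stake.

We then turn to the Quantum Coupon Collector problem: identify a $k$-element set $S\subset[n]$ from copies of the uniform superposition over $S$. Let $m=n-k$. Arunachalam \emph{et al.}~\cite{ABC20} showed that its sample complexity is $\Theta(k\log\min\{k,m+1\})$. For constant $\delta\le1/40$, Bab Hadiashar \emph{et al.}~\cite[Section~4.5]{BNS} proved the lower bound $k\ln m+\frac n2\ln\frac{1-\delta}{32\delta}$ for small $m$, and $k\ln k-k\ln\ln k-O(k)$ otherwise. Nayak and Sinha~\cite{NS24} matched the leading term, using $k\ln(\e m/\delta)$ samples for small $m$ and $k\ln(k/\delta)$ otherwise. This leaves a gap of order $k\ln\ln k$ for large $m$, and a factor of $2$ in the dependence on $\delta$.

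We close both gaps (Theorem~\ref{thm-qcc}). Let $a=\min\{k,m\}$. For fixed $\delta\in(0,1)$ and for $\delta\to0$, respectively, the sample complexity is
\begin{equation}\label{eq-qcc}
-k\ln\bigl(1-\e^{-x/a}\bigr)+o(k)
\qquad\text{and}\qquad
\frac{\ln\bigl(\delta/a+2\sqrt{\delta/(km)}\,\bigr)}{\ln(1-1/k)}+o(k).
\end{equation}
Here $x$ solves an explicit equation involving only $\delta$ and the limit of $a/n$. When $a=o(n)$, we have $x=\ln\frac1{1-\delta}$. As in Refs.~\cite{ABC20,BNS}, we work in the Johnson association scheme. We start from the exact success probability of the square-root measurement, as Llorens, Sent\'is, and Mu\~noz-Tapia~\cite{LSM24} do for the related problem of locating anomalous states. Their asymptotics concern a fixed number of anomalies. We find the limiting distribution of the spectrum for every relative growth of $k$ and $m$.

\paragraph{Organization of the paper.}
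Section~\ref{sec-prelim} collects definitions and standard facts. Section~\ref{sec-learning} contains the two lower bounds and the matching learners. Section~\ref{sec-qcc} treats the Quantum Coupon Collector problem. The measurements used by the learners are constructed in Appendix~\ref{app}.

\section{Preliminaries}\label{sec-prelim}

\paragraph{Tail bounds.}
If $N$ is Poisson with mean $\mu$, then for $u\ge0$,
\begin{equation}\label{eq-poisson}
\Pr[\sqrt N\ge\sqrt\mu+u]\le\e^{-u^2},\qquad \Pr[\sqrt N\le\sqrt\mu-u]\le\e^{-u^2}.
\end{equation}
This is the Chernoff bound combined with $z\ln(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$.

Let $Z_1,\dots,Z_d\ge0$ be independent, with $\Pr[Z_i\ge u]\le K\e^{-u^2/K}$ for all $u>0$. By the Bernstein and Hoeffding inequalities~\cite[Sections~2.6--2.8]{Ver18}, there is a $\beta>0$ depending only on $K$ such that for $\eta\in(0,1]$ and $b\in\mathbb R^d$,
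\begin{equation}\label{eq-conc}
\Pr\Bigl[\sum_i(Z_i^2-\E Z_i^2)>\eta d\Bigr]\le2\e^{-\beta\eta^2d},\qquad
\Pr\Bigl[\sum_ib_i(Z_i-\E Z_i)>\eta\sqrt d\,\|b\|\Bigr]\le2\e^{-\beta\eta^2d}.
\end{equation}

\paragraph{Distinguishing two states.}
By the Holevo-Helstrom theorem~\cite[Theorem~3.4]{Wat18}, the least error probability in distinguishing two equally likely pure states with squared overlap $\e^{-Y}$ is
\[
p(Y)=\tfrac12\bigl(1-\sqrt{1-\e^{-Y}}\,\bigr).
\]
This function is decreasing and convex, and
\begin{equation}\label{eq-Psi}
\frac{p'(Y)}{p(Y)}=-\frac{\Psi(Y)}{2Y},\qquad\text{where}\quad\Psi(Y)=Y+\frac Y{\sqrt{1-\e^{-Y}}}.
\end{equation}
Both summands of $\Psi$ increase from $0$ to $\infty$. Hence $Yp(Y)$ is maximal at the solution $Y_1$ of $\Psi=2$, and $Yp(Y)^2$ at the solution $Y_2$ of $\Psi=1$. With $p_j=p(Y_j)$, the constants in Eq.~\eqref{eq-constants} are $c_1=Y_1p_1/2$ and $c_2=Y_2p_2^2$. Numerically,
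\[
Y_1\approx0.864036,\qquad p_1\approx0.119690,\qquad Y_2\approx0.352868,\qquad p_2\approx0.227360.
\]

\paragraph{Coherent states.}
For a vector $v$ in a finite dimensional Hilbert space, the \emph{coherent state} $\Gamma(v)$ is the unit vector $\e^{-\|v\|^2/2}\bigoplus_{j\ge0}v^{\otimes j}/\sqrt{j!}$. We use the following standard facts (see, e.g., Ref.~\cite{Wee12}).
\begin{enumerate}
\item[(C1)] $\langle\Gamma(v),\Gamma(w)\rangle=\exp(\langle v,w\rangle-\|v\|^2/2-\|w\|^2/2)$. So the squared overlap is $\e^{-\|v-w\|^2}$, and the probabilities of any measurement outcome on the two states differ by at most $\|v-w\|$.
\item[(C2)] Up to a fixed isometry, $\Gamma(v\oplus w)=\Gamma(v)\otimes\Gamma(w)$. For any isometry $U$, the map $\Gamma(v)\mapsto\Gamma(Uv)$ extends to an isometry.
\item[(C3)] For a unit vector $\psi$, measuring $j$ in $\Gamma(\sqrt\tau\,\psi)$ leaves a Poisson number of copies of $\psi$, with mean $\tau$. This mixed state equals the mixture of the states $\Gamma(\e^{\ii\theta}\sqrt\tau\,\psi)$ over uniformly random $\theta$.
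\item[(C4)] For $\alpha\in\mathbb C$, the heterodyne measurement of $\Gamma(\alpha)$ returns $\alpha+\zeta$, where $\zeta$ is a complex Gaussian with $\Pr[|\zeta|\ge u]=\e^{-u^2}$.
\end{enumerate}
Infinite dimensional spaces only serve to describe our learners. Each learner amounts to a measurement on finitely many samples.

\paragraph{PAC and agnostic models.}
A concept class $\scC$ is a set of Boolean functions on a finite domain. Its VC dimension is the largest size of a set on which it realizes all labellings; such a set is \emph{shattered}. For a distribution $D$ on labelled points, the quantum sample is $\sum_{x,l}\sqrt{D(x,l)}\ket{x,l}$. The error of a hypothesis $h$ is $\Pr_{(x,l)\sim D}[h(x)\ne l]$. Its \emph{excess error} is its error minus the least error of a concept in $\scC$.

A learner \emph{succeeds} if it outputs a hypothesis with excess error at most $\epsilon$. An $(\epsilon,\delta)$-agnostic learner succeeds with probability at least $1-\delta$ for every $D$. An $(\epsilon,\delta)$-PAC learner does so whenever the labels are given by a concept in $\scC$. Our lower bounds allow arbitrary hypotheses, and our learners output concepts in $\scC$.

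\paragraph{Quantum Coupon Collection.}
For $1<k<n$ and a $k$-element set $S\subset[n]$, let $\psi_S=k^{-1/2}\sum_{i\in S}\ket i$. We write $T(n,k,\delta)$ for the least number of copies of $\psi_S$ from which some measurement identifies every such $S$ with probability at least $1-\delta$.

\section{Learning Boolean functions}\label{sec-learning}

We first prove the bounds in Eq.~\eqref{eq-main}, and then construct learners that attain them.

\subsection{Sample complexity of PAC learning}

Both lower bounds follow from one lemma.

\begin{lemma}\label{lem-hamming}
Let $\psi_a=v\oplus v_{1,a_1}\oplus\dots\oplus v_{d,a_d}$, for $a\in\{0,1\}^d$, be unit vectors with $\|v_{i,0}-v_{i,1}\|^2=\kappa\in(0,2/d]$ for all $i$. Let $j\in\{1,2\}$, $\gamma\in(0,1)$, and $t\le(1-\gamma)Y_j/\kappa$. For uniformly random $a$, any measurement of $\psi_a^{\otimes t}$ outputs a string within Hamming distance $p_jd$ of $a$ with probability at most $2\e^{-\gamma^2d/162}$.
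\end{lemma}

\begin{proof}
Let $\tau=(1-\gamma/2)Y_j/\kappa$. By (C3) and Eq.~\eqref{eq-poisson}, the state $\Gamma(\sqrt\tau\,\psi_a)$ yields $t$ copies of $\psi_a$, except with probability at most
\[
\e^{-(\sqrt\tau-\sqrt t)^2}\le\e^{-\gamma^2Y_j/(16\kappa)}\le\e^{-\gamma^2d/162}.
\]
So it suffices to prove the bound $\e^{-\gamma^2d/162}$ for measurements of this coherent state. Apart from a factor independent of $a$, the state is a product $\bigotimes_i\rho_{i,a_i}$, where $\rho_{i,0},\rho_{i,1}$ are pure with squared overlap $\e^{-\tau\kappa}$. Let $\pi=p(\tau\kappa)$. By convexity and Eq.~\eqref{eq-Psi},
\[
\pi\ge p_j+\gamma p_j\Psi(Y_j)/4\ge p_j+\gamma/18 .
\]

The operator $R_i=\frac14(\rho_{i,0}+\rho_{i,1}+|\rho_{i,0}-\rho_{i,1}|)$ has trace $1-\pi$, and $R_i\succeq\rho_{i,l}/2$ for both $l$. Consider a measurement $(M_f:f\in\{0,1\}^d)$, and let $C$ be the number of positions in which its output agrees with $a$. For $\lambda\ge0$,
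\begin{align*}
\E(1+\lambda)^C
&=\sum_f\Tr\Bigl[M_f\bigotimes_i\frac{\rho_{i,0}+\rho_{i,1}+\lambda\rho_{i,f_i}}2\Bigr]\\
&\le\prod_i\Tr\Bigl[\frac{\rho_{i,0}+\rho_{i,1}}2+\lambda R_i\Bigr]=(1+\lambda(1-\pi))^d .
\end{align*}
The last expression is the generating function of the binomial distribution with parameters $d$ and $1-\pi$. The Chernoff-Hoeffding argument therefore gives $\Pr[C\ge(1-p_j)d]\le\e^{-2(\pi-p_j)^2d}\le\e^{-\gamma^2d/162}$.
\end{proof}

\begin{theorem}\label{thm-pac}
Let $\scC$ have VC dimension $d+1\ge2$, and let $\epsilon\in(0,p_1]$ and $\gamma\in(0,1)$. Any learner in the PAC model that uses at most $(1-\gamma)c_1d/\epsilon$ quantum samples succeeds with probability at most $2\e^{-\gamma^2d/162}$ for some concept and distribution.
\end{theorem}

\begin{proof}
Let $\{s_0,\dots,s_d\}$ be shattered. For $a\in\{0,1\}^d$, take a concept with value $0$ at $s_0$ and $a_i$ at $s_i$. Give probability $\epsilon/(p_1d)$ to each of $s_1,\dots,s_d$, and the rest to $s_0$. A hypothesis with error at most $\epsilon$ disagrees with $a$ in at most $p_1d$ positions. The samples have the form in Lemma~\ref{lem-hamming}, with $\kappa=2\epsilon/(p_1d)$. Since $Y_1/\kappa=c_1d/\epsilon$, the lemma applies with $j=1$.
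\end{proof}

\subsection{Sample complexity of agnostic learning}

\begin{theorem}\label{thm-agn}
Let $\scC$ have VC dimension $d\ge1$, and let $\epsilon\in(0,p_2]$ and $\gamma\in(0,1)$. Any learner in the agnostic model that uses at most $(1-\gamma)(1-10\epsilon^2)c_2d/\epsilon^2$ quantum samples succeeds with probability at most $2\e^{-\gamma^2d/162}$ for some distribution.
\end{theorem}

\begin{proof}
Let $\{s_1,\dots,s_d\}$ be shattered, let $\sigma=\epsilon/p_2$, and define $D_a(s_i,l)=(1+(-1)^{a_i+l}\sigma)/(2d)$. Each disagreement with $a$ adds $\sigma/d$ to the excess error, so a successful hypothesis has at most $p_2d$ of them. The samples have the form in Lemma~\ref{lem-hamming}, with $\kappa=2(1-\sqrt{1-\sigma^2})/d$. Moreover,
\[
\frac{Y_2}\kappa=\frac{1+\sqrt{1-\sigma^2}}2\cdot\frac{c_2d}{\epsilon^2}
\ge\Bigl(1-\frac{\sigma^2}2\Bigr)\frac{c_2d}{\epsilon^2}\ge(1-10\epsilon^2)\frac{c_2d}{\epsilon^2}.
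\]
So the lemma applies with $j=2$.
\end{proof}

\subsection{Learners that attain the bounds}

Our learners decide each label by measuring a coherent state of unknown amplitude. They rely on two lemmas, which we prove in Appendix~\ref{app}. In each, the bound equals the Holevo-Helstrom bound at one amplitude, and a single measurement serves for all amplitudes.

\begin{lemma}\label{lem-site1}
There is a measurement which, for all $r>0$ and $l\in\{0,1\}$, outputs $l$ on the state $\Gamma(r\ket l)$ except with probability at most $c_1/r^2$.
\end{lemma}

\begin{lemma}\label{lem-site2}
There is a measurement which, for all $\alpha>0$ and $l\in\{0,1\}$, outputs $l$ on the state $\Gamma((-1)^l\alpha)$ except with probability at most $\sqrt{c_2}/(2\alpha)$.
\end{lemma}

Let $\scP_d$ be the class of all concepts that vanish outside a fixed set of $d$ points, which we identify with $[d]$. It has VC dimension $d$.

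\begin{theorem}\label{thm-learner}
For every $\gamma>0$ there are $\beta,d_0>0$ such that the following holds for all $d\ge d_0$ and $\epsilon\in(0,1/2)$. The class $\scP_d$ has an $(\epsilon,\e^{-\beta d})$-PAC learner that uses at most $(1+\gamma)c_1d/\epsilon$ quantum samples, and an $(\epsilon,\e^{-\beta d})$-agnostic learner that uses at most $(1+\gamma)c_2d/\epsilon^2$.
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$. Let $\tau=(c_1+3\eta)d/\epsilon$ in the PAC model, and $\tau=(\sqrt{c_2}+7\eta)^2d/\epsilon^2$ in the agnostic model. In both cases $\tau\ge d/16$. Choose $L>0$ so that $2(r+r^2)\e^{-(L^2+\eta r^2)/4}\le\eta$ for all $r\ge0$, and let $K=\max\{2\e^{L^2/4},8/\eta\}$.

Let $\psi$ be the sample for the unknown distribution $D$. For $i\in[d]$, put
\[
x_{il}=\tau D(i,l),\qquad r_i=|\sqrt{x_{i0}}-\sqrt{x_{i1}}|,\qquad b_i=\sqrt{x_{i0}}+\sqrt{x_{i1}} .
\]
Then $\|b\|\le\sqrt{2\tau}$ and $\sum_ib_i\le\sqrt{2d\tau}$. The learner produces $h\in\scP_d$ in four steps.
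\begin{enumerate}
\item Take a Poisson number of samples, with mean $(1+2\eta)\tau$. By (C3) and (C2), convert them into
\[
\Gamma(\e^{\ii\theta}\sqrt{\eta\tau}\,\psi)\otimes\Gamma(\e^{\ii\theta}\sqrt{\eta\tau}\,\psi)\otimes\Gamma(\e^{\ii\theta}\sqrt\tau\,\psi),
\]
where $\theta$ is random and unknown.
\item The part of the first factor along the vector $(2d)^{-1/2}\sum_{i\in[d],l}\ket{i,l}$ is $\Gamma(\e^{\ii\theta}A)$, where $A=\sqrt{\eta/(2d)}\sum_ib_i$. Measure it as in (C4), and let $\hat\theta$ be the argument of the outcome $\e^{\ii\theta}A+\zeta$. Transform the third factor into $\Gamma(\e^{\ii(\theta-\hat\theta)}\sqrt\tau\,\psi)$.
\item In the second factor, measure the number $N_{il}$ of copies of each $\ket{i,l}$. These numbers are independent and Poisson, with means $\eta x_{il}$. If $\sqrt{N_{il}}-\sqrt{N_{i,1-l}}\ge L$, set $h(i)=l$.
\item For each remaining $i\in[d]$, obtain $h(i)$ from the third factor. In the PAC model, apply the measurement in Lemma~\ref{lem-site1} to the part along $\ket{i,0},\ket{i,1}$. In the agnostic model, apply that in Lemma~\ref{lem-site2} to the part along $(\ket{i,0}-\ket{i,1})/\sqrt2$.
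\end{enumerate}
Let $Z_i=r_i$ if $h(i)$ is the less likely label of $i$, and $Z_i=0$ otherwise. The excess error of $h$ is $X/\tau$, where $X=\sum_ib_iZ_i$.

We first bound the phase error $\Delta=|\e^{\ii\theta}-\e^{\ii\hat\theta}|$. Both $A\e^{\ii\theta}$ and $A\e^{\ii\hat\theta}$ are within $|\zeta|$ of the outcome in step~2, so $A\Delta\le2|\zeta|$. Thus $\Delta\sum_ib_i\le2|\zeta|\sqrt{2d/\eta}$, whatever $D$ may be. Except with probability at most $\e^{-\eta^3d/(8K^4)}$, we get
\begin{equation}\label{eq-phase}
K^2\Delta\sum_ib_i\le\eta d .
\end{equation}
Condition on values of $\theta,\zeta$ for which this holds. The variables $Z_i$ are then independent, as they come from different tensor factors.

Fix $i$ with $r=r_i>0$, and let $l$ be its more likely label. By Eq.~\eqref{eq-poisson},
\[
\Pr\bigl[\sqrt{N_{il}}-\sqrt{N_{i,1-l}}\le\sqrt\eta\,r-u\bigr]\le2\e^{-u^2/4}\qquad(u\ge0).
\]
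Taking $u=\sqrt\eta\,r+L$, we see that step~3 assigns the wrong label with probability at most $\eta/(r+r^2)$. Since $\max\{\sqrt\eta\,r-L,0\}^2\ge\eta r^2/2-L^2$, it fails to assign the right label with probability at most $K\e^{-r^2/K}$. In particular, the $Z_i$ satisfy the hypothesis of Eq.~\eqref{eq-conc}.

Let $w(r)=c_1/r^2$ in the PAC model, and $w(r)=\sqrt{c_2/2}/r$ in the agnostic model. If $\Delta$ were $0$, the measurement in step~4 would err with probability at most $w(r)$. (In Lemma~\ref{lem-site2}, we have $\alpha=r/\sqrt2$.) By (C1), it errs with probability at most $w(r)+r\Delta$. It is independent of step~3, and $Kr^2\e^{-r^2/K}\le K^2$. Hence
\begin{equation}\label{eq-mean}
\E Z_i\le r_iw(r_i)+\frac\eta{1+r_i}+K^2\Delta .
\end{equation}

We now combine Eqs.~\eqref{eq-phase}, \eqref{eq-mean} and~\eqref{eq-conc}. In the PAC model, $b_i=r_i$ and $X=\sum_iZ_i^2$. So $\E X\le(c_1+2\eta)d$, and $X\le(c_1+3\eta)d=\epsilon\tau$ except with probability $\e^{-\Omega(d)}$. In the agnostic model, $\E X\le(\sqrt{c_2}+\sqrt2\,\eta)\sqrt{d\tau}+\eta d$. As $d\le4\sqrt{d\tau}$, except with probability $\e^{-\Omega(d)}$ we have
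\[
X\le(\sqrt{c_2}+2\sqrt2\,\eta+4\eta)\sqrt{d\tau}\le\epsilon\tau .
\]

Finally, let the learner give up if step~1 calls for more than $(1+3\eta)\tau$ samples. By Eq.~\eqref{eq-poisson}, this also has probability $\e^{-\Omega(d)}$. All implied constants depend only on $\eta$. Taking $\eta$ small in terms of $\gamma$ proves the theorem.
\end{proof}

The three theorems together give the following.

\begin{corollary}
Let $d\to\infty$ and $\ln\frac1{\delta(1-\delta)}=o(d)$. The minimum, over classes of VC dimension $d$, of the $(\epsilon,\delta)$-PAC quantum sample complexity is $(c_1+o(1))d/\epsilon$, uniformly for $\epsilon\le p_1$. In the agnostic model, the minimum is $(c_2+o(1)+O(\epsilon^2))d/\epsilon^2$, uniformly for $\epsilon\le p_2$.
\end{corollary}

\section{Quantum Coupon Collection}\label{sec-qcc}

In this section, we derive the estimates in Eq.~\eqref{eq-qcc}. Throughout, $t$ is the number of samples, and
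\[
m=n-k,\qquad a=\min\{k,m\},\qquad b=\max\{k,m\},\qquad N=\tbinom nk,\qquad q=(1-1/k)^t .
\]
Limits are taken along sequences of parameters with $k\to\infty$.

\subsection{Technical preparations}

The Gram matrix $G$ of the states $\psi_S^{\otimes t}$ has entries $(1-|S\setminus S'|/k)^t$, and belongs to the Johnson scheme. The scheme has common eigenspaces indexed by $s=0,\dots,a$, of dimensions $\binom ns-\binom n{s-1}$. On the $s$-th eigenspace, the adjacency matrix of the relation $|S\setminus S'|=r$ has eigenvalue $\sum_{h+i=r}(-1)^h\binom sh\binom{k-s}i\binom{m-s}i$~\cite{Del73}.

Choose an eigenspace with probability proportional to its dimension. Let $J=a-s$, let $U=J(J+b-a)/a$, and let $g\ge0$ be the corresponding eigenvalue of $G$. Then $\E g=1$, and
\begin{align}
\Pr[J\ge j]&=\frac{\binom n{a-j}}{\binom na}=\prod_{h=0}^{j-1}\frac{a-h}{b+h+1}=\prod_{h=0}^{j-1}\Bigl(1-\frac{b-a+2h+1}{b+h+1}\Bigr),\label{eq-J}\\
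g&=\sum_{h,i\ge0}(-1)^h\binom{a-J}h\binom Ji\binom{J+b-a}i\Bigl(1-\frac{h+i}k\Bigr)^t .\label{eq-g}
\end{align}
Since $(1-r/k)^t\le q^r$ for integers $0\le r\le k$, the $(h,i)$ term in Eq.~\eqref{eq-g} has absolute value at most
\begin{equation}\label{eq-dom}
\frac{(aq)^h}{h!}\min\Bigl\{\frac{(Uaq)^i}{i!^2},\ \binom Ji(bq)^i\Bigr\}.
\end{equation}

The next lemma is an instance of the known optimality of the square-root measurement for symmetric ensembles (see, e.g., Ref.~\cite{LSM24}).

\begin{lemma}\label{lem-srm}
The optimal worst-case probability of identifying $S$ from $t$ samples is $P=(\E\sqrt g)^2$.
\end{lemma}

\begin{proof}
Up to an isometry, the states are the vectors $\sqrt G\ket S$. By symmetry, every diagonal entry of $\sqrt G$ equals $\mu=\Tr\sqrt G/N=\E\sqrt g$. So the measurement in the standard basis succeeds with probability $\mu^2$ for every $S$. Conversely, $\sqrt G\ket S\bra S\sqrt G\preceq\mu\sqrt G$ by the Cauchy-Schwarz inequality. Hence the average success probability of any measurement is at most $\mu\Tr\sqrt G/N=\mu^2$.
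\end{proof}

\subsection{Properties of the spectrum}

For $\rho\in[0,1]$, define a random function $H_\rho$ as follows. Let $H_0=1$. For $0<\rho<1$, draw an integer $j\ge0$ with probability $(1-\rho)\rho^j$. For $\rho=1$, draw $u$ from the exponential distribution with mean $1$. In the two cases, set
\[
H_\rho(x)=\sum_{i\ge0}\binom ji\frac1{i!}\Bigl(\frac{(1-\rho)x}\rho\Bigr)^i,\qquad
H_1(x)=\sum_{i\ge0}\frac{(ux)^i}{i!^2}.
\]
These are the Laguerre polynomial $L_j(-(1-\rho)x/\rho)$ and the Bessel function $I_0(2\sqrt{ux})$. Finally, let
\begin{equation}\label{eq-F}
F_\rho(x)=\e^{-x}\Bigl(\E\sqrt{H_\rho(x)}\Bigr)^2 .
\end{equation}

\begin{lemma}\label{lem-profile}
If $a/b\to\rho$ and $(1-q)^a\to\e^{-x}$ with $x\in(0,\infty)$, then $g$ converges in distribution to $\e^{-x}H_\rho(x)$, and $P\to F_\rho(x)$.
\end{lemma}

\begin{proof}
As $\E g=1$, the variables $\sqrt g$ are uniformly integrable. So the second claim follows from the first and Lemma~\ref{lem-srm}. The hypothesis gives $aq=\Theta(1)$, and hence $t=O(k\ln k)$. It follows that $(1-r/k)^t=(1+o(1))q^r$ for each fixed $r$. By Eq.~\eqref{eq-dom}, we may take limits term by term in Eq.~\eqref{eq-g} whenever $U$ stays bounded.

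If $\rho=0$, then $\Pr[J=0]\to1$. For $J=0$ we get $g=(1-q)^a+o(1)\to\e^{-x}$.

If $\rho>0$, then $a\to\infty$ and $aq\to x$. Suppose first that $\rho<1$. Then $\Pr[J\ge j]\to\rho^j$ by Eq.~\eqref{eq-J}, and $(j+b-a)q\to(1-\rho)x/\rho$ for each fixed $j$. This gives the claim.

Now let $\rho=1$. Consider any sequence of integers $j\ge0$ with $j(j+b-a)/a\to u\in(0,\infty)$. Then $j\to\infty$ and $j=O(\sqrt a)$. By Eq.~\eqref{eq-J},
\[
\ln\Pr[J\ge j]=-(1+o(1))\sum_{h=0}^{j-1}\frac{b-a+2h+1}a\longrightarrow-u .
\]
For any $u>0$, the least $j$ with $j(j+b-a)/a\ge u$ gives such a sequence, because $(2j+b-a)/a\to0$. So $U$ converges to the exponential distribution. Along every such sequence, the value of Eq.~\eqref{eq-g} at $J=j$ tends to $\e^{-x}\sum_i(ux)^i/i!^2$. The claim follows from the extended continuous mapping theorem.
\end{proof}

\begin{lemma}\label{lem-F}
On $(0,\infty)$, each function $F_\rho$ is continuous and decreases strictly from $1$ to $0$.
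\end{lemma}

\begin{proof}
Additional samples cannot lower $P$. So by Lemma~\ref{lem-profile}, $F_\rho$ is non-increasing and at most $1$. Since $F_\rho(x)\ge\e^{-x}$, it tends to $1$ at $0$.

For complex $x$ we have $|H_\rho(x)|\le\e^{2\sqrt{u|x|}}$, where we put $u=j(1-\rho)/\rho$ if $0<\rho<1$, and $u=0$ if $\rho=0$. Thus $\e^{-x}H_\rho(x)\to0$ pointwise as $x\to\infty$. Its expectation is at most $1$, by Lemma~\ref{lem-profile} and the Fatou lemma. Uniform integrability of its square root gives $F_\rho(x)\to0$.

Laguerre polynomials have only positive zeros, and $I_0$ has only imaginary ones. So $H_\rho$ has no zeros in the right half-plane, and the bound on $|H_\rho|$ shows that $F_\rho$ is analytic there. A non-constant, analytic, monotone function is strictly monotone.
\end{proof}

For vanishing error probability we need a relative estimate.

\begin{lemma}\label{lem-small}
If $aq\to0$, then $1-P=(1+o(1))\frac ab\bigl(\sqrt{1+bq}-1\bigr)^2$.
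\end{lemma}

\begin{proof}
Let $z=bq$ and $M=\frac ab(\sqrt{1+z}-1)^2$. Note that $M=\Theta(aq\min\{1,z\})\to0$. Since $\E(\sqrt g-1)^2=2(1-\sqrt P)$, it suffices to show that $\E(\sqrt g-1)^2\sim M$. By passing to subsequences, we may assume that $a/b\to\rho$.

Suppose $\rho>0$. Then $z\to0$ and $M\sim abq^2/4$. We have
\[
\E(g-1)^2=\frac{\Tr(G-\mathbb I)^2}N=\sum_{r\ge1}\binom ar\binom br\Bigl(1-\frac rk\Bigr)^{2t}\sim abq^2 .
\]
Eq.~\eqref{eq-dom} gives $|g-1|\le aq\,\e^{1+2\sqrt U}$ when $aq\le1$, and Eq.~\eqref{eq-J} gives $\Pr[U\ge u]\le\e^{-ua/n}$. So $\E|g-1|^3=O((aq)^3)=o(M)$. The claim follows from $(\sqrt g-1)^2=(g-1)^2/4+O(|g-1|^3)$.

Suppose $\rho=0$. Then $aq=o(z)$ and $(aq)^2=o(M)$. The event $J=1$ has probability $(1+o(1))a/b$. On this event $g=1+(1+o(1))z$, by Eqs.~\eqref{eq-g} and~\eqref{eq-dom}. So it contributes $(1+o(1))M$ to $\E(\sqrt g-1)^2$. The event $J=0$ contributes $O((aq)^2)$. For $j\ge2$, the event $J=j$ has probability at most $(a/b)^j$, and on it
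\[
|g-1|\le\e^{aq}(1+z)^j-1\le2jz(1+z)^{j-1}
\]
for large $k$. We bound $(\sqrt g-1)^2$ by $(g-1)^2$ if $z\le1$, and by $|g-1|$ otherwise. These events then contribute at most $z^2\sum_{j\ge2}j^2(4a/b)^j$ or $\sum_{j\ge2}j(2aq)^j$, respectively. Both sums are $O((aq)^2)$.
\end{proof}

\subsection{Sample complexity of Quantum Coupon Collection}

\begin{theorem}\label{thm-qcc}
Let $k\to\infty$, with $n>k$ varying arbitrarily.
\begin{enumerate}
\item Suppose $\delta\in(0,1)$ is fixed and $a/b\to\rho$. Let $x$ be the unique solution of $F_\rho(x)=1-\delta$. Then
\[
T(n,k,\delta)=-k\ln\bigl(1-\e^{-x/a}\bigr)+o(k).
\]
\item Suppose $\delta\to0$, at any rate. Then
\[
T(n,k,\delta)=\frac{\ln\bigl(\delta/a+2\sqrt{\delta/(km)}\,\bigr)}{\ln(1-1/k)}+o(k).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\lambda>1$. One more sample changes $q$ by the factor $1-1/k$, so rounding $t$ does not affect the limits below.

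In the first case, let $q_*=1-\e^{-x/a}$. By Lemmas~\ref{lem-profile} and~\ref{lem-F}, for large $k$ the error is below $\delta$ at $q=1-\e^{-x/(\lambda a)}$ and above $\delta$ at $q=1-\e^{-\lambda x/a}$. By concavity, both values are within a factor $\lambda$ of $q_*$.

In the second case, let $q_*=\delta/a+2\sqrt{\delta/(ab)}$. Then $aq_*\to0$. The function $q\mapsto\frac ab(\sqrt{1+bq}-1)^2$ is convex, vanishes at $0$, and equals $\delta$ at $q_*$. By Lemma~\ref{lem-small}, the error is at most $(1+o(1))\delta/\lambda$ at $q=q_*/\lambda$, and at least $(1-o(1))\lambda\delta$ at $q=\lambda q_*$.

In both cases, $T(n,k,\delta)$ is eventually within $k\ln\lambda+1$ of $\ln q_*/\ln(1-1/k)$, and $\lambda$ is arbitrary. In the first case, this ratio is $-k\ln q_*+O(\ln k)$.
\end{proof}

Every sequence has a subsequence on which $a/b$ converges, so the first part covers all regimes. When $a\to\infty$, it reads $T=k\ln a-k\ln x+o(k)$, with no term of order $k\ln\ln k$. For $\rho=0$ we get $x=\ln\frac1{1-\delta}$, as in the classical Gumbel law. For $\rho>0$ we have $F_\rho(x)>\e^{-x}$. So if $k=\Theta(n)$, quantum samples save $\Omega(k)$ copies over classical coupon collection even when $k\le n/2$.

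The second part accounts for the factor of $2$ between the bounds in Refs.~\cite{BNS,NS24}. The coefficient of $k\ln(1/\delta)$ is $1$ while $\delta\gg a/b$, and is $1/2$ once $\delta\ll a/b$.

\appendix

\section{Measurements for unknown amplitudes}\label{app}

In both lemmas, a fixed isometry brings the states to the form $s\oplus(-1)^lw\in\ell^2\oplus\ell^2$, where $s,w$ depend on the amplitude. Given a unitary operator $V$ on $\ell^2$, we apply the unitary map
\[
s\oplus w\ \longmapsto\ \frac{s+Vw}{\sqrt2}\oplus\frac{s-Vw}{\sqrt2},
\]
and output $0$ or $1$ according to the summand observed. For either $l$, the error probability is
\begin{equation}\label{eq-err}
\mathcal E=\tfrac12\|s-Vw\|^2 .
\end{equation}
It remains to choose $V$. The notation in each subsection is local to it.

\subsection{Proof of Lemma~\ref{lem-site1}}

Let $E(r)=\sum_{j\ge0}r^j\ket j/\sqrt{j!}$, so that $\langle E(r),E(r')\rangle=\e^{rr'}$. Let $e_0=E(0)$ and $W=(E(r)-e_0)/\sqrt2$. Comparing inner products with (C1), we may take $s=\e^{-r^2/2}(e_0+W)$ and $w=\e^{-r^2/2}W$. Define constants, with $\theta\in(0,\pi/2)$, by
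\begin{gather*}
x_1=Y_1/2\approx0.432018,\qquad r_1=\sqrt{x_1}\approx0.657281,\qquad q=\e^{x_1}\approx1.540363,\\
\cos\theta=\sqrt{\frac{q-1}{q+1}}\approx0.461206,\qquad\kappa=\sqrt{\frac{q-1}{2q}}\approx0.418809 .
\end{gather*}
Note that $\tan^2(\theta/2)=q-\sqrt{q^2-1}=2p_1q$. We use the variables $x=r^2$, $y=\e^{rr_1}$, and $u=(y-q)/(q-1)>-1$, all increasing in $r$. The goal is $x\mathcal E\le c_1$.

\paragraph{The measurement.}
The vectors $e_0$,
\[
e_1=\frac{E(r_1)-E(0)}{\sqrt{q-1}},\qquad
e_2=\frac{E(2r_1)-(q+1)E(r_1)+qE(0)}{(q-1)\sqrt{q(q+1)}}
\]
are orthonormal, and $\langle e_1,W\rangle=(1+u)\cot\theta$ and $\langle e_2,W\rangle=\kappa u(1+u)\cos\theta$. Let $f_1=e_0\sin\theta+e_1\cos\theta$ and $f_0=-e_0\cos\theta+e_1\sin\theta$. Define
\[
Ve_0=\tfrac{12}{13}f_0-\tfrac5{13}e_2,\qquad Ve_1=f_1,\qquad Ve_2=\tfrac5{13}f_0+\tfrac{12}{13}e_2,
\]
and let $V$ be the identity on the orthogonal complement. The vector $e_0+W-VW$ lies in the span of $f_1,f_0,e_2$, with coordinates
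\[
(1-u\cos\theta)\tan\tfrac\theta2,\qquad\bigl(1-\tfrac5{13}\kappa(1+u)\bigr)u\cos\theta,\qquad\tfrac1{13}\kappa(1+u)u\cos\theta .
\]
By Eq.~\eqref{eq-err}, $x\mathcal E=c_1Q(u)/B(u)$, where $B(u)=(x_1/q)\,\e^x/x$ and
\begin{equation}\label{eq-Q}
Q(u)=(1-u\cos\theta)^2+\frac{u^2\cos^2\theta}{\tan^2(\theta/2)}\Bigl[1-\tfrac{10}{13}\kappa(1+u)+\tfrac2{13}\kappa^2(1+u)^2\Bigr].
\end{equation}
We show that $Q\le B$. We have $Q(0)=B(0)=1$. By the Holevo-Helstrom theorem, $x\mathcal E\ge xp(2x)$. Equality holds at $x_1$, where the right side is stationary. So the left side is also stationary there, and $B'(0)=Q'(0)=-2\cos\theta$.

\paragraph{The range $x\le1$.}
Here $u\le u_1\approx0.72021$, so the bracket in Eq.~\eqref{eq-Q} is at most $1$. Hence $Q(u)\le1-2u\cos\theta+0.79u^2$. Differentiating $B$ with respect to $u$, we get
\[
B''(u)=(1-1/q)^2\,\e^{(r-r_1)^2}R(r),\qquad R(r)=4+6(r^{-4}-r^{-2})+2r_1(r^{-3}-r^{-1}).
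\]
For $r\le1$ we have $-R'(r)\ge12r^{-5}+4r_1r^{-4}\ge R(r)>0$ and $2(r-r_1)<1$. So $B''$ is decreasing on $(-1,u_1]$, and so is
\[
\frac{B(u)-1+2u\cos\theta}{u^2}=\int_0^1(1-z)B''(zu)\,\mathrm dz .
\]
As $B(u_1)\approx0.76238$, this quotient exceeds $0.82$ at $u_1$. Thus $Q\le B$ in this range.

\paragraph{The range $x\ge1$.}
To four decimals, the coefficients of $Q$ are $1$, $-0.9224$, $0.6193$, $-0.1547$, and $0.0156$, the last being rounded up. For $u\ge0$, therefore,
\[
Q(u)\le\bar Q(u)=1-0.92u+0.62u^2-0.154u^3+0.0156u^4 .
\]
The polynomial $\bar Q$ is convex, since $\bar Q''$ has negative discriminant. The function $B$ is increasing for $x\ge1$. Direct evaluation gives the following values.
\[
\begin{array}{c|ccccccccc}
x&1&2&3&4&5&6&7&8&9\\\hline
u\approx&0.720&1.838&2.927&4.039&5.196&6.408&7.682&9.026&10.444\\
\bar Q\le&0.61&0.63&0.91&1.41&2.73&6.35&15.1&33.6&69.3\\
B\ge&0.76&1.03&1.87&3.82&8.32&18.8&43.9&104&252
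\end{array}
\]
On each interval $j\le x\le j+1$ in the table, both end values of $\bar Q$ are below the left end value of $B$. So $Q\le B$ for $1\le x\le9$.

For $x\ge9$ we have $\bar Q(u)\le0.0156u^4$, and this bound is less than $186$ at $x=9$. Its logarithmic derivative in $r$ is $4r_1y/(y-q)<4$, whereas that of $B$ is $2r-2/r>5$. So $Q\le B$ here as well. \qed

\subsection{Proof of Lemma~\ref{lem-site2}}

Let $y=\alpha^2$, $Y=4y$, and $P_n=\e^{-y}y^n/n!$. Separating the even and odd terms of the coherent state, we may take
\[
s=\sum_{j\ge0}\sqrt{P_{2j}}\,\ket j,\qquad w=\sum_{j\ge0}\sqrt{P_{2j+1}}\,\ket j .
\]
Then $\|w\|^2\le1/2$ and $2\|s\|\|w\|=\sqrt{1-\e^{-Y}}$. Let $\hat s,\hat w$ be the corresponding unit vectors, and let $\hat s_2,\hat w_2$ be their values at $y_2=Y_2/4\approx0.088217$.

\paragraph{The measurement.}
Let $V$ rotate the plane of $\hat w_2,\hat s_2$ so that $V\hat w_2=\hat s_2$, and fix the orthogonal complement. The goal is $2\alpha\mathcal E\le\sqrt{c_2}$. Note that $\sqrt{c_2}>0.135$.

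\paragraph{The range $\alpha\le0.6$.}
By Eq.~\eqref{eq-err},
\[
\mathcal E=\tfrac12(\|s\|-\|w\|)^2+\tfrac12\|s\|\|w\|\,\|\hat s-V\hat w\|^2\le p(Y)+\tfrac14\|\hat s-V\hat w\|^2 .
\]
The quantities $4y^2\|\mathrm d\hat s/\mathrm dy\|^2$ and $4y^2\|\mathrm d\hat w/\mathrm dy\|^2$ are the variances of the distribution $(P_n)$ conditioned on even and on odd $n$. These are
\[
y\tanh y+\frac{y^2}{\cosh^2y}\le2y^2
\qquad\text{and}\qquad
y\coth y-\frac{y^2}{\sinh^2y}\le\frac{2y^2}3,
\]
where we use $y\coth y\le1+y^2/3$ and $\sinh y\le y\,\e^{y^2/6}$. So $\|\hat s-V\hat w\|\le(1/\sqrt2+1/\sqrt6)|y-y_2|$. With $f(Y)=\sqrt Yp(Y)$, we get
\begin{equation}\label{eq-near}
2\alpha\mathcal E\le f(Y)+0.02\sqrt Y\,(Y-Y_2)^2 .
\end{equation}

By Eq.~\eqref{eq-Psi}, $f'(Y)=p(Y)(1-\Psi(Y))/(2\sqrt Y)$. Moreover, $\Psi(Y)-1$ has the sign of $Y-Y_2$ and at least its absolute value. For $Y\le1$ we have $p(Y)>0.1$, and so $f(Y)\le\sqrt{c_2}-0.025(Y-Y_2)^2$. Together with Eq.~\eqref{eq-near}, this settles $Y\le1$. For $1\le Y\le1.44$ we have $f(Y)\le f(1)<0.103$, and the second term in Eq.~\eqref{eq-near} is less than $0.029$. Their sum is less than $0.135$.

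\paragraph{The range $\alpha\ge0.6$.}
We show that
\begin{equation}\label{eq-far}
\sqrt\alpha\,\|s-w\|\le0.329\qquad\text{and}\qquad\sqrt\alpha\,\|w-Vw\|\le0.038 .
\end{equation}
This suffices, as it gives $2\alpha\mathcal E\le0.367^2<0.135$.

Since $P_{n-1}=nP_n/y$ and $y\ge1/4$, we have
\[
\|s-w\|^2=\sum_{n\text{ odd}}\frac{P_n(n-y)^2}{y(\alpha+\sqrt n)^2},\qquad
\sum_{n\text{ odd}}\frac{P_n(n-y)^2}y=\frac{1-(4y-1)\e^{-2y}}2\le\frac12 .
\]
Treating $n=1$ separately from $n\ge3$, we obtain
\[
\alpha\|s-w\|^2\le\frac\alpha{2(\alpha+\sqrt3)^2}+\alpha(\alpha-1)^2\e^{-\alpha^2}\Bigl[1-\frac{(\alpha+1)^2}{(\alpha+\sqrt3)^2}\Bigr].
\]
The first term is at most $1/(8\sqrt3)<0.0722$. The bracket is decreasing in $\alpha$, and is less than $0.53$ at $\alpha=0.6$. The function $\alpha(\alpha-1)^2\e^{-\alpha^2}$ is less than $0.067$ at $0.6$ and decreases on $[0.6,1]$. For $\alpha=1+z\ge1$, it is at most $z^2\e^{z}\e^{-4z}\le4/(9\e^2)<0.067$. Hence $\alpha\|s-w\|^2<0.108<0.329^2$.

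Next, let $\phi$ be the angle between $\hat s_2$ and $\hat w_2$. Scale both vectors to have first coordinate $1$. Their distance is then at least $\sin\phi$, so
\[
\sin^2\phi\le\Bigl(\frac1{\sqrt2}-\frac1{\sqrt6}\Bigr)^2y_2^2+\sum_{j\ge2}\frac{y_2^{2j}}{(2j)!}<0.0007 .
\]
Thus $\phi<0.0265$ and $\|w-Vw\|\le\phi/\sqrt2$. This gives the second bound in Eq.~\eqref{eq-far} for $\alpha\le4$.

For $\alpha\ge4$, let $\Pi$ be the projection onto the plane of rotation, so that $\|w-Vw\|=\|\hat s_2-\hat w_2\|\,\|\Pi w\|$. The vectors $\hat s_2\pm\hat w_2$ form an orthogonal basis of this plane, and the difference is the shorter one. Hence
\[
\|w-Vw\|^2\le\langle\hat s_2+\hat w_2,w\rangle^2+\langle\hat s_2-\hat w_2,w\rangle^2=2\langle\hat s_2,w\rangle^2+2\langle\hat w_2,w\rangle^2 .
\]
The $j$-th coordinates of $\hat s_2$ and $\hat w_2$ lie between $0$ and $y_2^j/\sqrt{(2j)!}$. So both inner products on the right lie between $0$ and $\alpha\,\e^{-\alpha^2/2}\cosh(\alpha\sqrt{y_2})$. As $\sqrt{y_2}<0.3$,
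\[
\sqrt\alpha\,\|w-Vw\|\le2\alpha^{3/2}\e^{-\alpha^2/2+0.3\alpha}\le16\,\e^{-6.8}<0.038 .
\]
This establishes Eq.~\eqref{eq-far} and the lemma. \qed

\end{document}
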